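# EXACT LIMITS OF GRAPH COMPARISON AND DICTIONARY LEARNING UNDER GAUSSIAN STRUCTURAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph dictionary learning represents graphs by pairwise relation matrices (PRMs) and compares them with the Gromov–Wasserstein discrepancy (GWD). Liu et al. (2023) introduced a min-max variant of GWD to cope with noisy PRMs. This paper determines how accurate any method can be under such noise. We consider arbitrary symmetric $n\times n$ PRMs, uniform node weights, and Gaussian noise of known level $\sigma$, with $n\to\infty$ and no limit on computation. For estimating the GWD of two clean graphs, the minimax root-mean-square error is $(1+o(1))\sigma(\log n/n)^{1/4}$. An explicit correction of ordinary GWD attains it. For learning one atom from noisy relabelled copies, reaching error $t\sigma\sqrt{\log n/n}$ takes $\Theta(n/\log n)$ graphs for every fixed $t>2$, but $n^{\Theta(n)}$ graphs for every fixed $0<t<2$. With two or more atoms, no number of graphs brings the worst-case reconstruction error below order $\sigma\sqrt{\log n/n}$.

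## 1 INTRODUCTION

Graph dictionary learning approximates each graph in a dataset by a convex combination of a few atoms (Vincent-Cuaz et al., 2021). Since node correspondences are unknown, the approximation is assessed by the Gromov–Wasserstein discrepancy (GWD) between pairwise relation matrices (PRMs).

Observed PRMs are seldom exact. Liu et al. (2023) therefore proposed a robust discrepancy, RGWD, which guards against an entrywise perturbation, and a learning algorithm, RGDL, built on it. They tested RGDL on PRMs corrupted by Gaussian noise. Their theory covers the metric properties of RGWD and the convergence of a solver. It leaves open how well the clean discrepancy or the clean graphs can be recovered, by these methods or by any other.

**Contributions.** We answer both questions for this noise model, over all symmetric PRMs with uniform node weights. Firstly, we find the minimax error of estimating GWD, including its leading constant. Ordinary GWD attains it after a scalar correction, so no robust discrepancy improves on it asymptotically in the worst case. Secondly, we show that the error of learning one atom from $K$ graphs follows the rate $\sigma/\sqrt K$ only until $K$ is of order $n/\log n$. It then stalls at $(2+o(1))\sigma\sqrt{\log n/n}$, and improving the constant $2$ takes $n^{\Theta(n)}$ graphs. With several atoms, an error of this order remains for every $K$. The lower bounds apply to all estimators, including RGDL with any radius and any atom size. The upper bounds are not claimed to be computationally efficient.

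Sec. 2 fixes the model. Sec. 3 treats graph comparison, and Sec. 4 treats dictionary learning. Sec. 5 discusses earlier work. Proofs are collected in the appendix.

## 2 PRELIMINARY

### 2.1 GRAPH REPRESENTATION AND COMPARISON

**Notation.** Let $\mathbb S$ be the space of symmetric $n\times n$ matrices, with Euclidean norm $|A|=\|A\|_F/\sqrt2$ and dimension $N=n(n+1)/2$. For permutations $\phi,\psi$ of $[n]$, write $A^{\phi,\psi}_{ij}=A_{\phi(i)\psi(j)}$ and $A^\phi=A^{\phi,\phi}$. Total variation distance is denoted by TV. Logarithms are natural, and
$$b=\sqrt{\log n/n}.$$

**Discrepancies.** A transport plan $T$ is a nonnegative matrix whose marginals are the node weights of two graphs. Define
$$f(T,E)=\sum_{i,j,i',j'}(C^s_{ij}-C^t_{i'j'}-E_{i'j'})^2T_{ii'}T_{jj'}.$$
Then $\mathrm{GWD}^2(C^s,C^t)=\min_Tf(T,0)$. The robust version is $\mathrm{RGWD}^2=\min_T\max_Ef(T,E)$, where $E$ is symmetric with entries in $[-\epsilon,\epsilon]$. Matrices in $\mathbb S$ always carry uniform node weights. For such matrices,
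$$\mathrm{GWD}(A,B)\le\frac{\sqrt2}{n}\operatorname{dist}(A,B),\qquad \operatorname{dist}(A,B):=\min_\pi|A-B^\pi|.\tag{1}$$

### 2.2 STRUCTURAL NOISE

A noisy PRM is $C+\sigma Z$, where $Z$ is a standard Gaussian vector of $\mathbb S$. Its entries are independent up to symmetry, with variance $1$ off the diagonal and $2$ on it. After rescaling $\sigma$, this is the noise in scenario S1 of Liu et al. (2023). The level $\sigma>0$ is known, and estimators may be randomized.

## 3 LIMITS OF GRAPH COMPARISON

We observe $Y^s=C^s+\sigma Z^s$ and $Y^t=C^t+\sigma Z^t$, with independent noise matrices. Noise adds about $2\sigma^2$ to the cost of every plan. The optimizer can win back part of this amount by matching one noise matrix to the other. The following theorem shows that the resulting ambiguity cannot be resolved by any method.

**Theorem 1** *As $n\to\infty$,*
$$\inf_{\hat G}\sup_{C^s,C^t\in\mathbb S}\Big(\mathbb E\big(\hat G-\mathrm{GWD}(C^s,C^t)\big)^2\Big)^{1/2}=(1+o(1))\,\sigma\Big(\frac{\log n}{n}\Big)^{1/4}.$$
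*The bound is attained by*
$$\hat G=\big(\mathrm{GWD}^2(Y^s,Y^t)-2\sigma^2\big)_+^{1/2}+\sigma(\log n/n)^{1/4}.$$

In particular, two pairs whose clean discrepancies differ by a constant are ranked correctly by ordinary GWD with probability tending to one. RGWD does not have this property.

**Example 1 (RGWD can reverse the order)** *Fix $\sigma,\epsilon>0$ and put $u=\min\{\sigma,\epsilon\}/4$. The first pair is $C^s=C^t=t\operatorname{diag}(1,\dots,n)$, with $t=t_n$ sufficiently large, and has GWD zero. The second pair is $C^s=u\mathbf 1\mathbf 1^\top$, $C^t=0$, and has GWD $u$. After noise is added, the first pair has the larger RGWD with probability tending to one.*

## 4 LIMITS OF GRAPH DICTIONARY LEARNING

Let $\bar C^1,\dots,\bar C^M\in\mathbb S$ be unknown atoms, and let $w^1,\dots,w^K$ be unknown probability vectors on $[M]$. The clean and observed graphs are
$$C^k=\sum_{l=1}^Mw^k_l\bar C^l,\qquad Y^k=(C^k)^{\pi_k}+\sigma Z^k,\qquad k\in[K].$$
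All $\pi_k$ and $Z^k$ are independent, and each $\pi_k$ is a uniform permutation. An estimator returns graphs $\hat C^1,\dots,\hat C^K$ of any size and with any node weights. The minimax error $R_M(n,K)$ is defined by
$$R_M(n,K)^2=\inf_{\hat C}\ \sup_{\bar C,\,w}\ \mathbb E\,\frac1K\sum_{k=1}^K\mathrm{GWD}^2(\hat C^k,C^k).$$
For $M=1$, this is the error of learning the atom.

### 4.1 THE MINIMAX ERROR

Firstly, unknown node orders add at most $2\sigma b$ to the error. Secondly, this term is necessary, with its constant, up to superexponential sample sizes. Thirdly, for one atom it starts to decay exactly at that scale. Finally, for several atoms it never vanishes.

**Theorem 2** *The minimax error has the following properties.*

1. *Let $a=\sqrt{(n+1)/(nK)}$. For all $n,K,M$,*
$$\sigma a\le R_1\le\sigma(a+2b),\qquad R_M\le\sigma\Big(2b+7\sqrt{M/K+M/n^2}\Big).$$
2. *For every $\delta>0$ there is $c>0$ such that, for all large $n$, all $M$, and all $K\le n^{cn}$,*
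$$R_M\ge(2-\delta)\sigma b.$$
3. *There is an absolute constant $c_0>0$ such that, for fixed $\kappa>0$ and $K\ge n^{\kappa n}$,*
$$R_1\le(2+o(1))(1+\kappa)^{-c_0}\sigma b.$$
4. *Uniformly in $K$ and $M$, $R_M\ge(2-o(1))\sqrt{1-1/M}\,\sigma b$.*

The atoms used in items 2 and 4 are adjacency matrices of bounded-degree graphs, multiplied by a weight of at most $\sigma\sqrt{\log n}$. Items 1–3 immediately give the following.

**Corollary 3** *Let $K_t(n)$ be the least $K$ with $R_1(n,K)\le t\sigma b$. Then*
$$K_t(n)=\Theta(n/\log n)\ \text{ for fixed }t>2,\qquad K_t(n)=n^{\Theta(n)}\ \text{ for fixed }0<t<2.$$
*If $K\log n/n\to\infty$, then $R_1=(2+o(1))\sigma b$ holds if and only if $\log K=o(n\log n)$.*

### 4.2 MAIN IDEAS

The upper bound $2\sigma b$ is the price of the $\log n!$ nats in each unknown permutation.

For the lower bound, failure to align the samples is not enough, because subgraph statistics can be estimated without alignment. We construct nearly orthogonal expanders that have identical counts of all subgraphs up to linear size. Their likelihood ratios agree in every component involving few edges. The remaining components have total size $n^{-\Omega(n)}$ whenever the squared norm of the atom is at most $(2-\Omega(1))\sigma^2n\log n$.

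For item 3, we prove a dimension-free inequality for Gaussian mixtures. Two orbits that are extremely close in TV remain close at a smaller noise level. The first bound can then be applied at that smaller level.

## 5 RELATED WORK

**Statistics of GWD.** Kato and Wang (2026) study minimax estimation of Gromov–Wasserstein distances from sampled Euclidean points. Gong et al. (2025) allow some points to be contaminated. In both settings, pairwise relations between the observed points are exact. Here every relation is noisy.

**Graph alignment.** Wu et al. (2023) found the threshold for detecting correlation between two unlabelled Gaussian graphs. The lower bound in Theorem 1 is a reduction to their theorem. Our upper bound shows that this obstruction is exact for arbitrary PRMs and fractional plans. Vassaux and Massoulié (2025) and Even and Ganassali (2026) treat many graphs with a Gaussian parent. The latter show that the alignment threshold stops improving at $K\asymp n/\log n$. These results concern the permutations, and they do not rule out learning the parent without alignment.

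**Orbit recovery.** In fixed dimension and at high noise, invariant moments govern the sample complexity (Abbe et al., 2018; Bandeira et al., 2023). For cyclic shifts of a Gaussian signal of length $L$, Romanov et al. (2021) found a transition at signal-to-noise ratio $2\log L$. Their lower bounds on sample size are polynomial in $L$. The constant in Corollary 3 has the same entropic origin. For worst-case graphs, we determine the sample complexity on both sides of the transition, up to constants in the exponent on the hard side.

**Sources of the techniques.** Our graphs follow the twisting method of Cai et al. (1992). O'Donnell et al. (2014) made that construction robust for sparse graphs, separating a small constant fraction of the edges while fooling linear-degree sum-of-squares proofs. Pikhurko and Verbitsky (2026) use evaluation codes and random transversals for dense graphs. We need only equal subgraph counts, but also near-orthogonality and strong expansion. Truncating a second moment is standard; see Wu et al. (2023). Lemma 8 combines the conditioning idea of stochastic localization (Eldan, 2013) with complex interpolation, which Polyanskiy et al. (2017) used for population recovery.

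## 6 CONCLUSION

We determined the leading constant for estimating GWD under Gaussian structural noise. We also located the accuracy at which learning an atom changes from polynomial to superexponential sample complexity. The exact constant when $K\asymp n/\log n$ remains open, as does the true decay beyond $K=n^{\Theta(n)}$. Our lower bounds do not address random edge edits or PRMs restricted to be heat kernels.

# Appendix

Sec. A proves the results on graph comparison, and Sec. B those on dictionary learning. By scaling, we take $\sigma=1$, except in the proof of Example 1.

## A PROOFS FOR GRAPH COMPARISON

We begin with three elementary facts. Let $\Lambda=\operatorname{diag}(1,\dots,n)$.

**Lemma 4**

1. *For each plan $T$ between matrices in $\mathbb S$, there are i.i.d. random permutations $\phi,\psi$, with law depending only on $T$, such that $f(T,0)=n^{-2}\mathbb E_{\phi,\psi}\|C^s-(C^t)^{\phi,\psi}\|_F^2$.*
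2. *Fix $A,B\in\mathbb S$. If plans $T_t$ have bounded cost between $t\Lambda+A$ and $t\Lambda+B$ as $t\to\infty$, then $T_t\to I/n$. In particular, $\liminf_t\mathrm{GWD}^2(t\Lambda+A,t\Lambda+B)\ge\|A-B\|_F^2/n^2$.*
3. *For any graphs $\hat C,C_1,\dots,C_J$,*
$$\frac1J\sum_j\mathrm{GWD}^2(\hat C,C_j)\ge\frac1{2J^2}\sum_{j,j'}\mathrm{GWD}^2(C_j,C_{j'}).$$
*Hence $\mathbb E\,\mathrm{GWD}^2(\hat C,C)\ge\frac12\mathbb E\,\mathrm{GWD}^2(C,C')$ for fixed $\hat C$ and i.i.d. $C,C'$.*

**Proof:** (i) Apply Birkhoff's theorem to $nT$.

(ii) The cost contains the term $(t(i-i')+O(1))^2T_{ii'}^2$, so $T_{ii'}\to0$ for $i\ne i'$. For the last claim, keep only the terms with $i'=i$ and $j'=j$.

(iii) Glue the $J$ optimal plans along $\hat C$, and draw two independent tuples of nodes. The PRM entries at these nodes are random variables $\xi,\xi_1,\dots,\xi_J$ with
$$\|\xi-\xi_j\|_2=\mathrm{GWD}(\hat C,C_j),\qquad \|\xi_j-\xi_{j'}\|_2\ge\mathrm{GWD}(C_j,C_{j'}).$$
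The claim is then the variance inequality in $L^2$. For the last assertion, take the $C_j$ i.i.d. and let $J\to\infty$. ∎

**Lemma 5** *Let $W=n^{-2}\max_{\phi,\psi}\langle Z^s,(Z^t)^{\phi,\psi}\rangle_F$. Then $\mathbb E(W-2b)_+=o(b)$.*

**Proof:** Suppose $\phi$ and $\psi$ agree at exactly $\alpha n$ points. There are at most $2^nn^{(2-\alpha)n}$ such pairs. The variable $X=\langle Z^s,(Z^t)^{\phi,\psi}\rangle_F$ is a bilinear form in independent standard Gaussian vectors, with operator norm at most $2$. From $\mathbb EZ_{ij}Z_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$, its variance is
$$v=(1+\alpha^2)n^2+2n.$$
Diagonalizing the form gives $\log\mathbb Ee^{\lambda X}\le\lambda^2v/(2(1-4\lambda^2))$ for $|\lambda|<1/2$.

Fix $\delta>0$. Set $x=2(1+\delta)n^2b$ and $\lambda=x/v=o(1)$. Uniformly in $\alpha$,
$$\mathbb P(X>x)\le\exp\Big(-(1-o(1))\frac{2(1+\delta)^2}{1+\alpha^2}\,n\log n\Big).$$
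Since $(2-\alpha)(1+\alpha^2)=2-\alpha(1-\alpha)^2\le2$, a union bound gives $\mathbb P(W>2(1+\delta)b)\le n^{-\Omega(n)}$. Also, $|W|\le\|Z^s\|_F\|Z^t\|_F/n^2$ has bounded second moment. Cauchy–Schwarz gives $\mathbb E(W-2b)_+\le2\delta b+o(b)$, and $\delta$ is arbitrary. ∎

**Proof of Theorem 1:** (i) *Upper bound.* Write $G=\mathrm{GWD}(C^s,C^t)$ and $S=\mathrm{GWD}^2(Y^s,Y^t)-2$. Let
$$U=\big|n^{-2}(\|Z^s\|_F^2+\|Z^t\|_F^2)-2\big|,$$
so that $\mathbb EU=O(1/n)$.

Put $A_{\phi\psi}=C^s-(C^t)^{\phi,\psi}$. The variable $\langle A_{\phi\psi},Z^s-(Z^t)^{\phi,\psi}\rangle_F$ is centered Gaussian with variance at most $4\|A_{\phi\psi}\|_F^2$. There are $n!^2$ such variables. Hence their absolute values are simultaneously at most $n\ell\|A_{\phi\psi}\|_F$, for a random $\ell\ge0$ with $\mathbb E\ell^2=O(b^2)$.

Let $g_T^2$ be the clean cost of a plan $T$. By Lemma 4(1) and Jensen's inequality, its noisy cost differs from
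$$g_T^2+2-2W_T,\qquad W_T=n^{-2}\mathbb E_{\phi,\psi}\langle Z^s,(Z^t)^{\phi,\psi}\rangle_F\le W,$$
by at most $2\ell g_T+U$.

For a fixed clean optimal plan $T^*$, we have $\mathbb E|W_{T^*}|=O(1/n)$ and
$$\sqrt{S_+}\le G+\ell+\sqrt{U+2|W_{T^*}|}.$$
For a noisy optimal plan $T$, we have $(g_T-\ell)^2\le S+\ell^2+U+2W$. Therefore
$$G\le g_T\le\sqrt{S_+}+2\sqrt b+2\ell+\sqrt U+\sqrt{2(W-2b)_+}.$$
By Lemma 5, these two bounds give $|\sqrt{S_+}+\sqrt b-G|\le\sqrt b+\xi$ with $\mathbb E\xi^2=o(b)$, uniformly in $C^s,C^t$.

(ii) *Lower bound.* We use Theorem 1 of Wu et al. (2023). Consider two weighted graphs, each with i.i.d. standard normal edge weights. Under one law they are independent. Under the other, corresponding edges have correlation $\rho$ after a uniform hidden permutation. If $\rho^2\le(4-\delta')\log n/n$ for a fixed $\delta'>0$, the two laws have TV distance $o(1)$.

Fix $\delta\in(0,1)$ and put $\tau^2=2(1-\delta)b$. Let $\Gamma,\Gamma'$ be independent copies of $Z$ with their diagonals set to zero. Compare the priors
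$$(C^s,C^t)=(\tau\Gamma,\tau\Gamma^\pi)\qquad\text{and}\qquad(C^s,C^t)=(\tau\Gamma,\tau\Gamma'),$$
where $\pi$ is uniform. The observed diagonals are pure noise. The off-diagonal observations follow the two laws above, with $\rho=\tau^2/(1+\tau^2)$. Thus their TV distance is $o(1)$.

Under the first prior, $G=0$. Lemma 5 shows that $\mathrm{GWD}^2(Z^s,Z^t)\ge2-o_{\mathbb P}(1)$, and erasing diagonals changes GWD by $O_{\mathbb P}(n^{-1/2})$. Under the second prior, therefore, $G\ge g_0:=2(1-\delta)\sqrt b$ with probability $1-o(1)$.

Clip both $G$ and an arbitrary estimator to $[0,g_0]$; this cannot increase the error. Since $x^2+(g_0-x)^2\ge g_0^2/2$, the two Bayes risks sum to at least $g_0^2/2-o(b)$. One of them is at least $(1-\delta)^2b-o(b)$. Let $\delta\to0$. ∎

**Proof of Example 1:** For the first pair, the plan $I/n$ has robust cost bounded in $t$. Lemma 4(2) therefore applies to the RGWD-optimal plans. Choosing $E_{ij}=-\epsilon\operatorname{sign}(Z^s_{ij}-Z^t_{ij})$ gives
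$$\liminf_{t\to\infty}\mathrm{RGWD}^2\ge\frac1{n^2}\sum_{ij}(\sigma|Z^s_{ij}-Z^t_{ij}|+\epsilon)^2=2\sigma^2+\epsilon^2+\frac{4\epsilon\sigma}{\sqrt\pi}+o_{\mathbb P}(1).$$
For large enough $t_n$, the same lower bound holds at $t=t_n$, up to $o_{\mathbb P}(1)$.

For the second pair, the product plan gives
$$\mathrm{RGWD}^2\le\sigma^2+\frac1{n^2}\sum_{ij}(|u-\sigma Z^t_{ij}|+\epsilon)^2+o_{\mathbb P}(1)\le2\sigma^2+\epsilon^2+u^2+2\epsilon u+2\epsilon\sigma\sqrt{2/\pi}+o_{\mathbb P}(1).$$
Finally, $u^2+2\epsilon u\le\frac9{16}\epsilon\sigma$, whereas $4/\sqrt\pi-2\sqrt{2/\pi}>0.66$. ∎

## B PROOFS FOR DICTIONARY LEARNING

### B.1 PROOF OF THEOREM 2, ITEM 1

We use two standard results for the observation $Y_s=\sqrt sX+Z$.

- The minimax squared error over any subset of $\mathbb R^p$ equals the supremum of Bayes risks over finitely supported priors (Johnstone, 2019, Ch. 4).
- The Bayes risk $m(s)$ is nonincreasing, and $I(X;Y_s)=\frac12\int_0^sm$ (Guo et al., 2005).

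(i) *Upper bounds.* Suppose a set $\Theta_0$ has minimax squared error at most $d/s$ for every $s>0$. Let $\Theta$ be a union of $e^H$ orthogonal images of $\Theta_0$. Given a finitely supported prior on $\Theta$, let $\omega=\omega(X)$ index an image containing $X$. The Bayes risk $m_\omega(s)$ when $\omega$ is revealed is at most $\min\{m(s),d/s\}$. If $m=m(1)>d$, then
$$2H\ge2I(\omega;Y_1)=\int_0^1\big(m(s)-m_\omega(s)\big)\,ds\ge\int_{d/m}^1\Big(m-\frac ds\Big)ds=m-d-d\log\frac md.$$
The last expression is at least $(\sqrt m-\sqrt d)^2$, because $\log x\le2(\sqrt x-1)$. Thus the minimax squared error over $\Theta$ at $s=1$ is at most $(\sqrt d+\sqrt{2H})^2$.

Take for $\Theta_0$ the set of clean tuples $(C^1,\dots,C^K)$, and for $\Theta$ all their relabellings. Then $H\le Kn\log n$, and (1) gives
$$R_M\le\sqrt{2d/(n^2K)}+2b.$$
For $M=1$, the set $\Theta_0$ is a subspace and we may take $d=N$.

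In general, its elements are $N\times K$ matrices of rank at most $M$. The best rank-$M$ approximation of $Y_s/\sqrt s$ differs from $X$ by a matrix of rank at most $2M$ and operator norm at most $2\|Z\|_{\rm op}/\sqrt s$. Since $\mathbb E\|Z\|_{\rm op}^2\le(\sqrt N+\sqrt K)^2+1\le3(N+K)$, we may take $d=24M(N+K)$. This proves both upper bounds.

(ii) *Lower bound.* Use the prior $C=t\Lambda+\Gamma$, with $\Gamma\sim\tau Z$, and reveal all permutations. The posterior of $\Gamma$ is Gaussian with covariance $vI$, where $v=(\tau^{-2}+K)^{-1}$. Two independent posterior draws $\Gamma,\Gamma'$ have a joint law that does not depend on $t$. Lemma 4(2)–(3) and Fatou's lemma give
$$R_1^2\ge\frac1{2n^2}\mathbb E\|\Gamma-\Gamma'\|_F^2=\frac{(n+1)v}{n}.$$
Let $\tau\to\infty$. ∎

### B.2 THE HARD GRAPHS

**Lemma 6** *For every $\eta\in(0,1/20)$ there are constants $\gamma>0$, $g$, and $D\ge1/\eta$ with the following property. For all large $n$, there are $D$ graphs $G_j$ on $[n]$, each with maximum degree at most $g$ and the same number $h\ge2n$ of edges, such that:*

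1. *every graph with at most $\gamma n$ edges and no isolated nodes has the same number of copies in each $G_j$;*
2. *their adjacency matrices satisfy $\langle A_j,A_{j'}^{\phi,\psi}\rangle_F\le2\eta h$ for all $j\ne j'$ and all permutations $\phi,\psi$;*
3. *every set of $xn$ nodes spans at most $(x^2+\eta x)h$ edges of $G_j$.*

**Proof:** Fix primes $D\ge22/\eta$ and $q>2^d$, where $d=D^2-1$. Let $m=\lfloor n/q^2\rfloor$.

(i) *A base graph.* For some $\gamma_0>0$ and all large $m$, there is a simple $d$-regular graph $H$ on $V=[m]$ with three properties.

- **(a)** Its second largest adjacency eigenvalue is at most $2D$.
- **(b)** Every nonempty $S\subseteq V$ with $|S|\le\gamma_0m$ spans fewer than $3|S|/2$ edges.
- **(c)** Let $\alpha,\beta:V\to V$ be any partial maps that are at most $q^2$-to-one. Fewer than $5m$ edges $uv$ have an orientation $(u,v)$ for which $\{\alpha(u),\beta(v)\}$ is an edge different from $uv$.

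Use the configuration model, which is simple with probability bounded away from zero. Conditional on simplicity, (a) holds with probability $1-o(1)$ by Friedman (2008). In the configuration model, a prescribed set of $k\le dm/4$ edges is present with probability at most $(2d/m)^k$.

Taking $k=\lceil3s/2\rceil$, the probability that some set of size $s$ violates (b) is at most
$$(em/s)^s(2ds/m)^k\le\big(e(2d)^{3/2}\sqrt{s/m}\big)^s.$$
For small $\gamma_0$, the sum over $1\le s\le\gamma_0m$ tends to zero.

For (c), fix $\alpha,\beta$. Form an auxiliary graph on the unordered pairs of $V$ by joining $\{u,v\}$ to $\{\alpha(u),\beta(v)\}$ whenever the latter is a different pair. Its degrees are at most $g_0=2+2q^4$. If (c) fails, the auxiliary subgraph induced by $E(H)$ has at least $5m$ non-isolated vertices. Cover these by disjoint stars with at least two vertices each. Retain stars until they cover $k\in[5m,5m+g_0]$ vertices. The number of possible covered sets is at most
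$$\sum_{i\le k/2}\binom{m^2}{i}2^{g_0i}\le m^{k/2}e^{O(m)}.$$
Each is present with probability at most $(2d/m)^k$. Failure therefore has probability at most $m^{-5m/2}e^{O(m)}$. A union bound over at most $(m+1)^{2m}$ pairs of maps proves (c).

(ii) *Construction.* Since $q>d^2$, we can greedily choose $z_v\in\mathbb F_q$ so that distinct vertices within distance two receive distinct values. Let $\mathcal A$ be the $q^2$ polynomials over $\mathbb F_q$ of degree at most one.

Given an antisymmetric $\mathbb F_q$-valued function $\omega$ on the oriented edges of $H$, define $G(\omega)$ on $V\times\mathcal A$ by
$$(u,p)\sim(v,p')\iff uv\in E(H)\ \text{ and }\ p(z_v)-p'(z_u)=\omega(u,v).$$
This graph is regular of degree $g=dq$. It has $q^3$ edges above each edge of $H$, and $h=q^3dm/2$ edges in total. Add isolated nodes to reach order $n$.

By Vizing's theorem, $H$ has a proper edge colouring by the $d+1$ points of $\mathbb F_D^2$. For $j,i\in\mathbb F_D$, let $E_{j,i}$ consist of the edges whose colours lie on the line $y=jx+i$. Choose independent uniform $s_v^{j,i}\in\mathcal A$, and set
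$$\omega_j(u,v)=s_u^{j,i}(z_v)-s_v^{j,i}(z_u)\quad(uv\in E_{j,i}),\qquad G_j=G(\omega_j).$$

For $j\ne j'$, each intersection $E_{j,i}\cap E_{j',i'}$ is one colour class, hence a matching. The values of $\omega_{j'}$ on the edges of $E_{j,i}$ are consequently independent and uniform. We can therefore choose the polynomials so that the following holds.

- **(d)** For all $j\ne j'$, all $i$, and all assignments $p,p':V\to\mathcal A$, fewer than $5m$ edges of $E_{j,i}$ have an orientation satisfying $p_u(z_v)-p'_v(z_u)=\omega_{j'}(u,v)$.

Indeed, the failure probability is at most $D^3q^{4m}2^{dm/2}(2/q)^{5m}=o(1)$.

(iii) *Subgraph counts.* Let $|S|\le\gamma_0m$. By (b), the vertices of $S$ can be ordered so that each has at most two earlier neighbours. For any $\omega$, choose $s_v\in\mathcal A$ in this order so that $s_u(z_v)-s_v(z_u)=\omega(u,v)$ on all edges within $S$. Each step prescribes $s_v$ at no more than two distinct points, which is possible.

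The map $(v,p)\mapsto(v,p+s_v)$ is an isomorphism between the subgraphs of $G(0)$ and $G(\omega)$ above $S$. It preserves the projection to $V$. Hence the number of copies of a graph whose nodes project exactly onto $S$ does not depend on $\omega$. Summing over $S$ proves item 1, with $\gamma=\gamma_0/(4q^2)$.

(iv) *Small overlap.* Fix $j\ne j'$, permutations $\phi,\psi$, and an index $i$. Choose a uniformly random polynomial $P(X,Y)=c_0+c_1(X+Y)+c_2XY$, and put
$$x_v=\big(v,\ s_v^{j,i}+P(z_v,\cdot)\big).$$
For $uv\in E_{j,i}$, symmetry of $P$ implies $x_u\sim x_v$ in $G_j$. Since $z_u\ne z_v$, this edge determines $P$. It is therefore uniform among the $q^3$ edges above $uv$.

For fixed $P$, write $\phi(x_v)=(\alpha(v),p_v)$ and $\psi(x_v)=(\beta(v),p'_v)$. Leave $\alpha$ or $\beta$ undefined when the image is an added node. Both maps are at most $q^2$-to-one. Count the oriented edges $(u,v)$ of $E_{j,i}$ for which $\phi(x_u)\sim\psi(x_v)$ in $G_{j'}$.

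- Fewer than $10m$ have $\{\alpha(u),\beta(v)\}\ne\{u,v\}$, by (c).
- At most $m$ have $\alpha(u)=v$ and $\beta(v)=u$.
- Fewer than $10m$ have $\alpha(u)=u$ and $\beta(v)=v$, by (d).

Averaging over $P$ and summing over $i$ gives
$$\langle A_j,A_{j'}^{\phi,\psi}\rangle_F\le21Dmq^3=\frac{21D}{d}\,2h\le2\eta h.$$

(v) *Expansion.* Let $X\subseteq V\times\mathcal A$, and let $\mu_u$ be its density in $\{u\}\times\mathcal A$. For a neighbour $v$ of $u$, let $\mu_{uv}(t)$ be its density among the nodes $(u,p)$ with $p(z_v)=t$. For uniform $p$, the evaluations $p(z_v)$ at the neighbours of $u$ are pairwise independent. Bessel's inequality gives $\sum_v\operatorname{Var}_t\mu_{uv}(t)\le\mu_u$.

The number of edges of $X$ above $uv$ is
$$q^3\,\mathbb E_t\big[\mu_{uv}(t+\omega(u,v))\mu_{vu}(t)\big]\le q^3\Big(\mu_u\mu_v+\tfrac12\operatorname{Var}\mu_{uv}+\tfrac12\operatorname{Var}\mu_{vu}\Big).$$
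Put $x'=|X|/(q^2m)$. Summing over edges and using (a) bounds the number of edges of $X$ by
$$\tfrac12q^3\big(dmx'^2+(2D+1)mx'\big)\le h(x'^2+3x'/D).$$
Since $q^2m/n\to1$, item 3 follows. ∎

### B.3 PROOF OF THEOREM 2, ITEMS 2 AND 4

Take the graphs of Lemma 6, and define
$$\rho^2=2(1-10\eta)n\log n,\qquad C_j=\frac{\rho}{\sqrt h}A_j.$$
Then $|C_j|=\rho$, and all entries are at most $\sqrt{\log n}$. Let $P_j$ be the law of $C_j^\pi+Z$ for uniform $\pi$.

**Lemma 7** *There is $c=c(\eta)>0$ such that $\mathrm{TV}(P_j,P_{j'})\le n^{-2cn}$ for all $j,j'$ and all large $n$.*

**Proof:** All function norms are taken under the law of pure noise $Y=Z$. For a set $E$ of $h$ pairs, write $U_E=h^{-1/2}\sum_{e\in E}Y_e$. The density of $P_j$ relative to pure noise is $\mathbb E_E\exp(\rho U_E-\rho^2/2)$, where $E$ is a uniformly relabelled edge set of $G_j$.

(i) *Truncation.* Let
$$\chi(t)=e^{\rho t-\rho^2/2}\mathbf 1\{t\le(1+\eta)\rho\},\qquad L_j=\mathbb E_E\chi(U_E).$$
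The density differs from $L_j$ by at most $e^{-\eta^2\rho^2/2}=n^{-\Omega(n)}$ in $L^1$.

For standard normals $U,U'$ with correlation $s\in[0,1]$, put $\Psi(s)=\mathbb E\chi(U)\chi(U')$. Bound the product of the indicators by $e^{\lambda(2(1+\eta)\rho-U-U')}$, with $\lambda=\rho s/(1+s)$. Gaussian integration gives
$$\Psi(s)\le\exp\Big((1+2\eta)\rho^2\frac{s}{1+s}\Big).\tag{2}$$

(ii) *Cancellation.* Write the orthogonal Hoeffding decomposition
$$\chi(U_E)=\sum_{F\subseteq E}\chi_F,\qquad \chi_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\,\mathbb E\big[\chi(U_E)\mid (Y_e)_{e\in F'}\big].$$
Because $|E|=h$ is fixed, $\chi_F$ does not depend on the choice of $E\supseteq F$. Thus $L_j=\sum_Fp_j(F)\chi_F$, where $p_j(F)=\mathbb P(F\subseteq E)$. By Lemma 6(1), the terms with $|F|\le\gamma n$ do not depend on $j$.

Let $L_j^>$ be the sum of the other terms. For independent relabellings $E,E'$ of $G_j$, orthogonality gives
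$$\|L_j^>\|_2^2=\mathbb E\sum_{\substack{F\subseteq E\cap E'\\|F|>\gamma n}}\|\chi_F\|_2^2\le\mathbb E\Big[\mathbf 1\{|E\cap E'|>\gamma n\}\,\Psi\big(|E\cap E'|/h\big)\Big].\tag{3}$$

(iii) *Large overlaps.* Fix $E$ and $F\subseteq E$. Suppose $F$ touches $v$ nodes and has $k$ components. Let $r=v-k$ and $y=r/n$. There are at most $n^kg^r$ embeddings of $F$ in $G_j$. Since $n(n-1)\cdots(n-v+1)\ge(n/e)^v$,
$$\mathbb P(F\subseteq E')\le(eg)^nn^{-r}.\tag{4}$$

Apply Lemma 6(3) to each component. If their sizes are $r_i+1$, then $r_i\ge1$ and $\sum r_i=r$. Hence
$$s:=|F|/h\le y^2+3y/n+2\eta y\le y^2+3\eta y.$$
It follows that $s/(1+s)\le y^2/(1+y^2)+3\eta y\le(1+6\eta)y/2$. By (2),
$$\Psi(s)\le n^{(1+2\eta)(1+6\eta)(1-10\eta)r}\le n^{(1-\eta)r}.\tag{5}$$

Finally, $r\ge v/2\ge|F|/g$. Sum (4) times (5) over the at most $2^h$ possible intersections in (3). Since $h=O(n)$,
$$\|L_j^>\|_2^2\le2^h(eg)^nn^{-\eta\gamma n/g}=n^{-\Omega(n)}.$$
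Together with (i) and (ii), this proves the lemma. ∎

**Completion of the proof.** Lemma 4(1) and Lemma 6(2) give, for $j\ne j'$,
$$\mathrm{GWD}^2(C_j,C_{j'})\ge4(1-\eta)\rho^2/n^2=8(1-\eta)(1-10\eta)b^2.$$
Choose the atom uniformly from $J\le D$ of these matrices. If $K\le n^{cn}$, the $J$ laws $P_j^{\otimes K}$ have a common part of mass at least $1-Jn^{-cn}$. Integrating Lemma 4(3) against that common part bounds the Bayes risk below by
$$(1-o(1))\,4(1-1/J)(1-\eta)(1-10\eta)\,b^2.\tag{6}$$
Taking $J=D$ and $\eta$ small proves item 2, since $R_M\ge R_1$.

For item 4, put $J=\min\{M,D\}$ of the matrices in the dictionary. Let each clean graph be an independent uniform choice among them. The other observations are independent of the choice for graph $k$, so (6) with one observation applies to every $k$. Now use $1-1/J\ge(1-1/M)(1-\eta)$ and let $\eta\to0$. ∎

### B.4 PROOF OF THEOREM 2, ITEM 3

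**Lemma 8** *There is an absolute $\theta\in(0,1)$ with the following property. Let $\mu,\mu'$ be probability measures on a common set of at most $Q$ points in $\mathbb R^p$. Let $\tau(s)$ be the TV distance between the laws of $\sqrt sX+Z$ under $X\sim\mu$ and $X\sim\mu'$. For $0<\beta\le1/5$ and every integer $i\ge1$,*
$$\tau\big((1+3\beta)^i\big)\le Q^{5\beta}\,\tau(1)^{\theta^i}.$$

**Proof:** Put $s_0=1-\beta$. Let $\hat x(y)$ be a point $x$ of the common set minimizing $|y-\sqrt{s_0}x|$. Let $\varphi$ be the standard Gaussian density, extended holomorphically to $\mathbb C^p$. Define
$$\Phi_\zeta(y,y')=\frac12\sum_x(\mu-\mu')(x)\,\varphi(y-\sqrt{s_0}x)\,\varphi\big(y'-\zeta(x-\hat x(y))\big).$$

For real $\zeta$, the pair $(\sqrt{s_0}X+Z,\ \zeta X+Z')$ is statistically equivalent to one observation at level $s_0+\zeta^2$. Subtracting $\zeta\hat x(y)$ from the second coordinate is invertible. Hence $\|\Phi_\zeta\|_1=\tau(s_0+\zeta^2)$. By data processing, this is at most $\tau(1)$ for $\zeta\in[-\sqrt\beta,\sqrt\beta]$.

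For complex $\zeta$ and real $v$, we have $\int|\varphi(y'-\zeta v)|\,dy'=e^{(\operatorname{Im}\zeta)^2|v|^2/2}$. Given $X=x$, the nearest-point rule selects $x'$ with probability at most $e^{-s_0|x-x'|^2/8}$. Therefore $\mathbb Ee^{s_0|x-\hat x|^2/8}\le Q$. Jensen's inequality, with exponent $4\beta/s_0\le5\beta\le1$, gives
$$\|\Phi_\zeta\|_1\le B:=Q^{5\beta}\qquad\text{for }|\operatorname{Im}\zeta|\le\sqrt\beta.$$

We now use the two-constants theorem (Ransford, 1995, Sec. 4.3). If an entire function has modulus at most $B$ on $|\operatorname{Im}\zeta|\le1$ and at most $\tau\le B$ on $[-1,1]$, its modulus at $2$ is at most $\tau^\theta B^{1-\theta}$. Here $\theta\in(0,1)$ is the harmonic measure of $[-1,1]$ in the slit strip, seen from $2$.

Apply this to $\zeta\mapsto\int u\,\Phi_{\sqrt\beta\zeta}$, for every test function $|u|\le1$. We obtain $\tau(1+3\beta)/B\le(\tau(1)/B)^\theta$. Rescaling the points and iterating proves the claim. ∎

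**Completion of the proof.** Let $P_C^s$ be the law of $\sqrt sC^\pi+Z$ for uniform $\pi$.

(i) *Reducing the noise.* We choose $\beta\le1/5$ and $i\ge1$ such that
$$\kappa\theta^i\ge36\beta,\qquad S:=(1+3\beta)^i\ge(1+\kappa)^{2c_0},$$
for an absolute $c_0>0$. If $\kappa\theta\le36/5$, take $i=1$ and $\beta=\kappa\theta/36$. Then $S\ge(1+\kappa)^{\theta/12}$. Otherwise take $\beta=1/5$ and the largest admissible $i$. Then $\log(1+\kappa)=O(i)$ and $S=(8/5)^i$.

Two orbits contain at most $2\,n!\le n^n$ points. Since $K\ge n^{\kappa n}$, Lemma 8 gives
$$\mathrm{TV}(P^1_C,P^1_{C'})\le K^{-1/6}\quad\Longrightarrow\quad\mathrm{TV}(P^S_C,P^S_{C'})\le n^{-\beta n}.\tag{7}$$

(ii) *A confidence set.* Round $Y^1$ to a fixed countable $1$-net of $\mathbb S$. Let $\mathcal B$ be the ball of radius $2n$ around the rounded point. If $|Z^1|\le n$, this ball contains a relabelling of the true atom, which we call $C$.

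Given $J$ candidate densities and $K-1$ samples, the minimum-distance estimator has expected TV error at most three times the best candidate's error plus $O(\sqrt{\log J/(K-1)})$ (Devroye and Lugosi, 2001, Chs. 6–7). Apply it to $Y^2,\dots,Y^K$, with candidates indexed by a $1/K$-net of $\mathcal B$ of size at most $(1+4nK)^N$. It returns $\tilde C\in\mathcal B$ with
$$\mathbb E\,\mathrm{TV}(P_C^1,P_{\tilde C}^1)\le K^{-1/3}$$
for large $n$. Except with probability $K^{-1/6}$, the atom thus lies in
$$\mathcal S=\{C'\in\mathcal B:\mathrm{TV}(P^1_{C'},P^1_{\tilde C})\le K^{-1/6}\}.$$

(iii) *A centre for this set.* Let $B_1,\dots,B_J$ be a maximal $1$-separated subset of $\mathcal S$, so that $\log J=O(n^2\log n)$. Take any prior on the index $j$, and let $X=B_j^\pi$ and $Y=\sqrt SX+Z$.

By (7), $Y$ can be coupled with some $Y^\circ\sim P^S_{\tilde C}$ that is independent of $j$ and satisfies $\mathbb P(Y\ne Y^\circ)\le n^{-\beta n}$. Revealing $Y^\circ$ and the indicator of this event gives $I(j;Y)\le\log2+n^{-\beta n}\log J$. For large $n$,
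$$I(X;Y)\le I(j;Y)+\log n!\le n\log n.$$
The integral formula of Sec. B.1 shows that the posterior mean of $X$ has squared error at most $2n\log n/S$.

Let $\mathcal K=\{x:\operatorname{dist}(x,\tilde C)\le8n\}$. Replacing a point outside $\mathcal K$ by $\tilde C$ does not increase its orbit distance to any point of $\mathcal B$. Make this replacement in the posterior mean, and then evaluate the resulting rule at $Y^\circ$ instead of $Y$. The expected squared orbit distance increases by at most $O(n^2)n^{-\beta n}$. Since $Y^\circ$ is independent of $j$, some fixed $x\in\mathcal K$ satisfies
$$\mathbb E_j\operatorname{dist}^2(x,B_j)\le2n\log n/S+1.$$
This holds for every prior. There are finitely many indices and $\mathcal K$ is compact, so the minimax theorem gives one distribution on $\mathcal K$ with the same expected bound for every $j$. Our estimator outputs a draw from that distribution.

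When $C\in\mathcal S$, its expected squared orbit distance is at most $(\sqrt{2n\log n/S+1}+1)^2$. The two exceptional events contribute at most
$$O\big(\mathbb E[|Z^1|^2\mathbf 1\{|Z^1|>n\}]\big)+O(n^2K^{-1/6})=o(1).$$
By (1), $R_1\le(2+o(1))S^{-1/2}b\le(2+o(1))(1+\kappa)^{-c_0}b$. ∎
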